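# Noise amplification in archetype pursuit: sharp bounds for every polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archetype pursuit factors a separable matrix by collecting the data points that maximize and minimize $m$ random linear functions. Without noise, its behavior is governed by the solid angles of the normal cones at the archetypes. We ask what governs its sensitivity to noise, and show that one more quantity is needed: the length of the Gaussian centroid of each cone. Once $m$ exceeds the noiseless requirement by a polylogarithmic factor, we determine the worst-case ratio of residual to noise for every polytope. Our bounds match up to absolute constants, and their leading constants agree when the number of data points is large. The ratio is at most logarithmic at every noise level, and no other non-adaptive choice of linear functions does better. We also give a voting rule that is provably robust to noise.

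## 1 Introduction

Archetypal analysis [6] and non-negative matrix factorization (NMF) [14] both seek an approximation $X\approx WH$ of a data matrix $X\in\mathbf R^{n\times p}$ by mixtures of $k$ archetypes, the rows of $H$. In the separable case the archetypes are the extreme points of the data cloud.

Damle and Sun [7] find these points by optimizing $m$ independent Gaussian linear functions over the data. They call the method *archetype pursuit*. It descends from the pixel purity index [5] and locates the archetypes in a single pass. Let $\omega_i$ be the solid angle of the normal cone at the $i$-th archetype, and put
$$\kappa=\frac1{2\min_i\omega_i}.$$
They prove that $m>\kappa\log(k/\delta)$ functions find all the archetypes with probability $1-\delta$. (Their constant $\kappa$ differs from this one by at most one.)

For noisy data their evidence is experimental. Their theorem is of little help, because arbitrarily small noise can make every data point extreme and can make the value of $\kappa$ for the noisy cloud arbitrarily large. This leads to our question: *which feature of the noiseless polytope determines how much archetype pursuit amplifies noise?* One might expect the answer to be a power of $\kappa$, of the condition number of $H$, or of the inverse simplicial constant. It is none of these.

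### 1.1 Near-separable data and the amplification factor

We use the standard model of bounded noise. Norms are Euclidean and logarithms are natural.

**Assumption 1.1.** The data matrix is $X=WH+Z$, where

1. the rows $h_1,\dots,h_k$ of $H$ are the extreme points of a polytope $P$, and $k\ge2$;
2. $W$ is non-negative, its rows sum to one, and after a permutation its first $k$ rows form the identity;
3. every row $z_j$ of $Z$ has norm at most $\epsilon$.

We write the rows of $X$ as $x_j=y_j+z_j$, so $y_j\in P$, and $y_i=h_i$ for $i\le k$. We do not assume that $H$ has full rank or that $\epsilon$ is small. Non-negativity of $X$ plays no role, since it can be arranged by a translation.

The *residual* of a set $S$ of data points is
$$\rho(S)=\max_j\ \operatorname{dist}(x_j,\operatorname{conv}S).$$
This is the largest row error in the best factorization with archetypes $S$ and convex weights. The first $k$ rows have residual at most $2\epsilon$.

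Let $\hat S$ be the set found by archetype pursuit. The *amplification factor* $\mathcal A=\mathcal A(P,m,n)$ is the infimum of the numbers $a$ such that
$$\mathbf P\big(\rho(\hat S)\le a\epsilon\big)\ge\tfrac12$$
for every $\epsilon>0$ and every $n$-row matrix satisfying Assumption 1.1. The ambient dimension is unrestricted: zero columns may be appended to $H$.

Let $b_i$ be the length of the mean of a standard Gaussian vector conditioned to lie in the normal cone at $h_i$. Let $L_i=\log(2m\omega_i)$. Our main result, Theorem 2.9, shows that if $n\ge k^2$ and $m\ge\kappa\operatorname{polylog}\kappa$, then every polytope satisfies
$$\mathcal A\asymp\max_i\frac{\sqrt{(b_i^2+L_i)(b_i^2+L_i+\log n)}}{L_i}.\tag{1.1}$$
The symbols $\asymp$ and $\lesssim$ hide absolute constants. For large $n$ we also identify the leading constant. In that regime
$$(1-o(1))\frac{\sqrt{\log n}}{\sqrt{\log m-\log\kappa}}\ \le\ \mathcal A\ \le\ (1+o(1))\frac{\sqrt{\log n}}{\sqrt{\log m}-\sqrt{\log\kappa}}.\tag{1.2}$$
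Polytopes of bounded dimension attain the left side, however flat they are. Regular simplices attain the right side.

### 1.2 Related work on noisy separable NMF

The closest earlier results are the following.

1. Bhattacharyya, Kannan and Kumar [4] study random linear functions that are optimized approximately. They recover a $k$-vertex polytope of unit diameter to Hausdorff distance $\Delta$, using $(pk)^{\operatorname{poly}(1/\Delta)}$ functions and tolerating errors of order $1/\sqrt p$ for fixed $\Delta$. They also give a nearly matching bound on the tolerable error for deterministic algorithms.
2. Graham and Oberman [10] and Han, Osting, Wang and Xu [11] bound the Hausdorff error of the same procedure on arbitrary point clouds. The number of functions in their bounds is a power of the inverse accuracy, with an exponent proportional to the dimension.
3. Ding, Ishwar and Saligrama [8] estimate solid angles by random projections to detect anchor words. They prove consistency and sample complexity bounds in a topic model.
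4. Arora, Ge, Kannan and Moitra [2] and Gillis and Vavasis [9] prove robustness for other algorithms; see also [3]. These methods return exactly $k$ points and do not pay for small solid angles, but they use the data adaptively. Their guarantees require the noise to be small relative to a simplicial constant or a singular value.

In items 1 and 2 the number of functions grows without bound as the target error decreases. Here it depends only on the noiseless polytope, and the error is proportional to the noise at every noise level. To our knowledge, no earlier work gives matching upper and lower bounds for each individual polytope.

## 2 Archetype pursuit with noise

The idea of the analysis is as follows. A linear function near the boundary of a normal cone is easily misled by noise, while one deep inside the cone is not. So we need to know how deep the random functions reach, that is, how fast the Gaussian measure of a cone decays as the cone is translated into itself.

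### 2.1 The prototype algorithm

We analyze the prototype algorithm of [7] without modification.

> **Algorithm 1** (archetype pursuit)
> 1. Draw independent standard Gaussian vectors $g_1,\dots,g_m$, and let $\mathcal G=\{\pm g_1,\dots,\pm g_m\}$.
> 2. For each $g\in\mathcal G$, find a row $x_j$ maximizing $g^Tx_j$.
> 3. Return the set $\hat S$ of rows found.

#### 2.1.1 Relevant notions from Gaussian geometry

Let $\gamma$ be the standard Gaussian measure and $\Phi$ the standard normal distribution function. The normal cones
$$N_i=\{g: g^T(h_i-h_j)\ge0\text{ for all }j\le k\}$$
cover $\mathbf R^p$, and each $N_i\cap-N_i$ is a null set. Put
$$\omega_i=\gamma(N_i),\qquad c_i=\mathbf E[g\mid g\in N_i],\qquad b_i=\|c_i\|,\qquad \nu_i=2m\omega_i .$$
We call $c_i$ the *centroid* of $N_i$. It satisfies $c_i^T(h_i-h_j)>0$ for $j\ne i$. The number $\nu_i$ is the expected number of times that $h_i$ is found when there is no noise, and $L_i=\log\nu_i$. When one archetype is fixed, we drop the index $i$.

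The first lemma collects standard Gaussian estimates. It and the next lemma are proved in the supplementary material.

**Lemma 2.1.**

(a) *For every vector $v$, $\ \omega\,e^{-c^Tv-\|v\|^2/2}\le\gamma(N+v)\le\omega\,e^{-c^Tv}$.*

(b) *If $\|u\|\le1$ and $t\ge0$, then $\gamma\{g\in N:u^T(g-c)\ge t\}\le\omega e^{-t^2/2}$.*

(c) *Every $g\in N$ satisfies $c^Tg\ge0$.*

(d) *$b^2\le\min\{2\log(1/\omega),\ \dim P\}$.*

For $L>0$, define the *margin*
$$\Lambda(L)=\min\{\|v\|: v\in N,\ \gamma(N+v)\le e^{-L}\omega\}.$$
The minimum exists and is positive, since the set is closed, excludes $0$, and contains large multiples of $c$. By continuity,
$$\gamma(N+v)\ge e^{-L}\omega\qquad\text{if } v\in N\text{ and }\|v\|\le\Lambda(L).\tag{2.1}$$
Appending zero columns to $H$ changes none of $\omega$, $b$ and $\Lambda$.

We say that $v$ *dominates* $u$ if $v-u\in N$. This relation is transitive. To control the residual we must handle all directions at once. The next lemma reduces this to finitely many vectors, in a number that does not involve the ambient dimension.

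**Lemma 2.2.**

(a) *The vector $e(1+b)c$ dominates every unit vector of $N$.*

(b) *For each $\eta\in(0,1]$ there is a set $V\subset N$ of vectors of norm at most $1+\eta$ such that every unit vector of $N$ is dominated by a member of $V$, and*
$$|V|\le4\exp\big(10\,b^2\log^2(2k)/\eta^2\big).$$

#### 2.1.2 The upper bound

We begin with a deterministic statement. The tolerance $\sigma$ will be used in Section 2.4.

**Lemma 2.3.** *Let $\mathcal G$ be any finite set of vectors, and suppose that for every $i$ the numbers $\mu_i,\tau_i>0$ satisfy:*

- (C1) *for each unit vector $u\in N_i$, some $g\in\mathcal G$ has $g-\mu_iu\in N_i$;*
- (C2) *$g^T(z_j-z_i)\le\tau_i$ for all $g\in\mathcal G\cap N_i$ and all $j\le n$.*

*Let $\sigma\ge0$, and let $S$ be a set of rows that contains, for each $g\in\mathcal G$, a row $x_j$ with $g^Tx_j\ge\max_l g^Tx_l-\sigma$. Then for every $i$ and every unit vector $u\in N_i$, some $x_j\in S$ satisfies*
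$$u^T(h_i-y_j)\le(\tau_i+\sigma)/\mu_i.\tag{2.2}$$
*Consequently $\rho(S)\le2\epsilon+\max_i(\tau_i+\sigma)/\mu_i$.*

*Proof.* Take $g$ from (C1), and note that $g\in N_i$. Let $x_j\in S$ be the corresponding row. From $g^Tx_j\ge g^Tx_i-\sigma$ and (C2) we get $g^T(h_i-y_j)\le\tau_i+\sigma$. Since $g-\mu_iu\in N_i$ and $y_j\in P$, we also have $(g-\mu_iu)^T(h_i-y_j)\ge0$. Subtracting gives (2.2).

In terms of support functions,
$$\rho(S)=\max_{\|u\|=1}\Big(\max_l u^Tx_l-\max_{x\in S}u^Tx\Big).$$
Every unit vector $u$ lies in some $N_i$. The first inner maximum is then at most $u^Th_i+\epsilon$, and the second is at least $u^Ty_j-\epsilon$. ∎

**Theorem 2.4.** *Let $X$ satisfy Assumption 1.1, let $\delta\in(0,1)$, and put*
$$\theta_i=2b_i+\sqrt{2\log(4kn\nu_i/\delta)}+\sqrt{2\log(4k\nu_i/\delta)}.$$
*Suppose that one of the following holds.*

(a) *$m\ge e\kappa\log(2k/\delta)$. In this case put $\mu_i=1/\big(e\,b_i(1+b_i)^2\big)$.*

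(b) *For some $\eta\in(0,1]$ and all $i$,*
$$\nu_i>T_i:=10\,b_i^2\log^2(2k)/\eta^2+\log(8k/\delta).$$
*In this case put $\mu_i=\Lambda_i\big(\log(\nu_i/T_i)\big)/(1+\eta)$.*

*Then, with probability at least $1-\delta$, conditions* (C1) *and* (C2) *hold with $\tau_i=\epsilon\theta_i$, and*
$$\rho(\hat S)\le\epsilon\Big(2+\max_i\frac{\theta_i}{\mu_i}\Big).$$
*In case* (a), *some subset of $\hat S$ with at most $k$ points satisfies the same bound.*

*Proof.* We first check (C2). If $\|z\|\le\epsilon$, Lemma 2.1(b) and a union bound over $\mathcal G$ give
$$\mathbf P\big(g^Tz>\epsilon(b_i+t)\text{ for some }g\in\mathcal G\cap N_i\big)\le\nu_ie^{-t^2/2}.$$
Apply this to $z_1,\dots,z_n$ with $t^2=2\log(4kn\nu_i/\delta)$, and to $-z_i$ with $t^2=2\log(4k\nu_i/\delta)$. Summing over $i$ shows that (C2) fails with probability at most $\delta/2$.

For (C1), note that a measurable set $D\subset N_i$ meets $-D$ in a null set. Hence
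$$\mathbf P(\mathcal G\cap D=\emptyset)=(1-2\gamma(D))^m\le e^{-2m\gamma(D)}.\tag{2.3}$$

In case (a), let $v_i=e(1+b_i)c_i$. Then $\|\mu_iv_i\|=1/(1+b_i)$, so Lemma 2.1(a) gives $\gamma(N_i+\mu_iv_i)\ge\omega_i/e$. By (2.3), $\mathcal G$ misses one of these $k$ sets with probability at most $\sum_ie^{-\nu_i/e}\le\delta/2$. By Lemma 2.2(a), any single $g\in N_i+\mu_iv_i$ serves in (C1) for all unit vectors of $N_i$. So (C1) holds for a subset of $\mathcal G$ with at most $k$ members.

In case (b), take $V_i$ from Lemma 2.2(b). For $v\in V_i$, inequality (2.1) gives
$$\gamma(N_i+\mu_iv)\ge\omega_iT_i/\nu_i=T_i/(2m).$$
By (2.3), $\mathcal G$ misses one of these sets with probability at most $\sum_i|V_i|e^{-T_i}\le\delta/2$. If it meets them all, (C1) follows by transitivity of domination.

Lemma 2.3 with $\sigma=0$ completes the proof. In case (a) we apply it to the $k$ functions selected above and their maximizers. ∎

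Case (a) says that the theorem of Damle and Sun is stable. By Lemma 2.1(d), taking $m=\lceil e\kappa\log(2k/\delta)\rceil$ gives
$$\rho(\hat S)\lesssim\epsilon\,\log^{3/2}(2\kappa)\sqrt{\log(n\kappa/\delta)}.$$

The simplicial constants $\alpha_i=\operatorname{dist}(h_i,\operatorname{conv}\{h_l:l\ne i\})$ appear only when we ask for points close to the archetypes themselves.

**Corollary 2.5.** *On the event in Theorem 2.4, for every $i$ some $x_j\in\hat S$ has $W_{ji}\ge1-\epsilon\theta_i/(\mu_i\alpha_i)$.*

*Proof.* There is a unit vector $u$ with $u^T(h_i-h_l)\ge\alpha_i$ for all $l\neq i$. It lies in $N_i$, and $u^T(h_i-y_j)\ge(1-W_{ji})\alpha_i$ for every $j$. Now use (2.2). ∎

### 2.2 A matching lower bound

To make the algorithm miss an archetype, we cut off its corner and place many noisy points along the cut. The cut is perpendicular to the vector that attains the margin. This is related to the midpoint experiments of [7, 9] and to the oracle lower bound of [4], but it is adapted to the given polytope.

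**Theorem 2.6.** *Let $n\ge k^2$, $q=\lfloor n/k\rfloor-1$ and $\delta\in(0,1)$. Fix $i$ with $\nu_i\ge1$, and put $L'=\log(3\nu_i/\delta)$. Let $\zeta$ be either $0$ or a positive number with $\Phi(\zeta)^q\le e^{-L'}$, and put*
$$\beta=\zeta+\big(b_i-\sqrt{2L'}\big)_+ .$$
*For every $a<\beta/\Lambda_i(L')-1$ and all sufficiently small $\epsilon$, there is an $n$-row matrix satisfying Assumption 1.1 for which $\rho(\hat S)>a\epsilon$ with probability at least $1-\delta$. Moreover, $\mathcal A\ge1$.*

*Proof.* Write $h=h_i$, and drop the index from $N,\omega,c,b,\nu,\Lambda$. We may assume $a\ge0$. Take a vector attaining $\Lambda(L')$ and add a small positive multiple of $c$. The resulting $v\in N$ satisfies
$$\gamma(N+v)\le e^{-L'}\omega,\qquad \beta/\|v\|>1+a,\qquad v^T(h-h_j)>0\quad(j\ne i).$$
For $j\ne i$ let
$$d_j=h-\epsilon\beta\,\frac{h-h_j}{v^T(h-h_j)}.$$
For small $\epsilon$, this point lies on the segment from $h$ to $h_j$.

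Append $q$ coordinates, with unit vectors $f_1,\dots,f_q$, and put $f_0=0$. The rows of $X$ are

- the point $x_i=h-\epsilon c/b$;
- the other archetypes $h_j$, without noise;
- the points $d_j+\epsilon f_l$ for $j\ne i$ and $0\le l\le q$.

There are $k+(k-1)\lfloor n/k\rfloor\le n$ of them. We repeat one row of the last kind to reach $n$.

Every row $x\ne x_i$ satisfies $v^T(h-x)\ge\epsilon\beta$, whereas $v^T(h-x_i)\le\epsilon\|v\|$. So if $x_i\notin\hat S$, then
$$\rho(\hat S)\ge\epsilon(\beta/\|v\|-1)>a\epsilon .$$

It remains to bound the probability that $x_i$ is found. Write a Gaussian linear function as $(g,g')$, where $g'\in\mathbf R^q$ acts on the new coordinates, and put
$$\xi=c^Tg/b+\max\{0,g'_1,\dots,g'_q\}.$$
Suppose $x_i$ is a maximizer. Comparing it with the rows $d_j+\epsilon f_l$ gives $g^T(h-d_j)\ge\epsilon\xi$ for all $j\neq i$. Equivalently,
$$g\in N+(\xi/\beta)\,v.\tag{2.4}$$
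If $\xi$ were negative, (2.4) and Lemma 2.1(c) would give
$$\xi\ge\frac{c^Tg}{b}\ge\frac{\xi\,c^Tv}{\beta b}\ge\frac{\xi\|v\|}{\beta},$$
which contradicts $\beta>\|v\|$. Hence $\xi\ge0$ and $g\in N$.

If $\xi\ge\beta$, then (2.4) gives $g\in N+v$. Otherwise one of the two terms of $\xi$ is smaller than the corresponding term of $\beta$. Since $c^Tg\ge0$ on $N$, one of the following must occur:

1. $g\in N+v$;
2. $g\in N$ and $c^Tg/b<b-\sqrt{2L'}$;
3. $g\in N$ and $\max\{0,g'_1,\dots,g'_q\}<\zeta$.

Each event has probability at most $e^{-L'}\omega$. For the first this is the choice of $v$. For the second it is Lemma 2.1(b) with $u=-c/b$. For the third it follows from the choice of $\zeta$ and the independence of $g$ and $g'$. A union bound over $\mathcal G$ gives $\mathbf P(x_i\in\hat S)\le3\nu e^{-L'}=\delta$.

For the last claim, take the rows $h_1,\dots,h_k$ together with copies of $\frac12(h_1+h_2)+\epsilon f_1$. This point is a maximizer only if $2\epsilon g_1'\ge|g^T(h_1-h_2)|$, and the probability of that tends to zero with $\epsilon$. When it is missed, the residual is at least $\epsilon$. ∎

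**Remark 2.7.** The proof does not use independence between the linear functions. Suppose $g_1,\dots,g_m$ are any nonzero vectors, deterministic or random, chosen without looking at the data. After a uniformly random rotation of $X$, each has a uniformly distributed direction relative to the data, so the same union bound applies. Thus every non-adaptive choice of $m$ functions obeys Theorem 2.6 on some rotated copy of $P$.

### 2.3 Margins, centroids and solid angles

Both bounds are expressed through the margin, which depends on the whole shape of the cone. The next lemma shows that the single number $b$ determines it within a factor $\sqrt2$. Its proof is in the supplementary material.

**Lemma 2.8.** *Let $\lambda(L)=\sqrt{b^2+2L}-b$. Then*
$$\lambda(L)\le\Lambda(L)\le\min\big\{\sqrt2\,\lambda(L),\ \sqrt{2L}\big\}.$$
*In particular $\Lambda(L)\asymp L/\sqrt{b^2+L}$. Moreover, $\Lambda$ is non-decreasing, and $\Lambda(tL)\le t\Lambda(L)$ for $t\ge1$.*

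**Theorem 2.9.** *Put $B_i=(1+b_i)\log(2k)$.*

(a) *If $n\ge k^2$ and $\nu_i\ge32B_i^3$ for all $i$, then (1.1) holds.*

(b) *Consider any sequence of triples $(P,m,n)$ with $\min_i(L_i/\log B_i)\to\infty$ and $\log n/\log m\to\infty$. Then*
$$\mathcal A=(1+o(1))\,\frac{\sqrt{2\log n}}{\min_i\Lambda_i(L_i)}.$$

*Proof.* (a) Let $M_i=\sqrt{b_i^2+L_i+\log n}$, and let $F_i$ be the $i$-th term in (1.1). Then $F_i\ge1$, and $F_i\asymp M_i/\Lambda_i(L_i)$ by Lemma 2.8.

For the upper bound, use Theorem 2.4(b) with $\eta=1$ and $\delta=1/2$. We have $T_i\le10B_i^2\le\nu_i^{2/3}$, so
$$\mu_i\ge\Lambda_i(L_i/3)/2\ge\Lambda_i(L_i)/6 .$$
Also $\theta_i\lesssim M_i$. Hence $\mathcal A\lesssim\max_iF_i$.

For the lower bound, fix $i$ and use Theorem 2.6 with $\delta=1/3$, so that $L'=\log(9\nu_i)\le2L_i$. It gives
$$2\mathcal A\ge\mathcal A+1\ge\frac{\beta}{\Lambda_i(L')}\ge\frac{\beta}{2\Lambda_i(L_i)}.\tag{2.5}$$
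Let $K$ be a large absolute constant. There are three cases.

- Suppose $\max\{b_i^2,\log n\}\le KL_i$. Then $F_i\lesssim1\le\mathcal A$.
- Suppose $b_i^2\ge\max\{KL_i,\log n\}$. Taking $\zeta=0$ gives $\beta\ge b_i/2\gtrsim M_i$.
- Suppose $\log n\ge\max\{KL_i,b_i^2\}$. Then $n\ge e^K$ is large and $q\ge\sqrt n-2$. For $\zeta=\frac12\sqrt{\log n}$ we have $1-\Phi(\zeta)\ge n^{-1/4}$, so $\Phi(\zeta)^q\le1/n\le e^{-L'}$. Hence $\beta\ge\zeta\gtrsim M_i$.

In the last two cases, (2.5) gives $\mathcal A\gtrsim F_i$.

(b) Since $B_i\ge\log4>1$, we have $\min_iL_i\to\infty$. In particular every $\nu_i$ is eventually at least $1$. Then $k\le2m$, and Lemma 2.1(d) gives
$$b_i^2+2L_i\le2\log(2m).\tag{2.6}$$
So $b_i^2$, $L_i$ and $\log k$ are all $o(\log n)$. These and the following estimates are uniform in $i$.

Fix $\eta\in(0,1)$. In Theorem 2.4(b) with $\delta=1/2$ we have $\theta_i\sim\sqrt{2\log n}$ and $\log T_i=o(L_i)$. By Lemma 2.8, $\mu_i\sim\Lambda_i(L_i)/(1+\eta)$.

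In Theorem 2.6 with $\delta=1/3$ we have $\Lambda_i(L')\sim\Lambda_i(L_i)$ and $q=n^{1-o(1)}$. The value $\zeta=(1-\eta)\sqrt{2\log n}$ is eventually admissible, because $q(1-\Phi(\zeta))\ge n^{\eta}\ge L'$.

Finally, $\Lambda_i(L_i)\le\sqrt{2L_i}=o(\sqrt{\log n})$, so the additive constants in both theorems are negligible. Letting $\eta\to0$ proves the claim. ∎

We can restate the bounds in terms of $\kappa$ alone.

**Corollary 2.10.** *There is an absolute constant $C$ such that, if $n\ge k^2$ and $m\ge C\kappa\log^5(2\kappa)$, then (1.1) holds and*
$$\mathcal A\lesssim\frac{\sqrt{\log m\,\log(mn)}}{\log(m/\kappa)}.$$
*Under the hypotheses of Theorem 2.9*(b), *the bounds (1.2) hold.*

*Proof.* Since $k\le2\kappa$ and $b_i^2\le2\log(2\kappa)$, we have $B_i^3\lesssim\log^{9/2}(2\kappa)$. Also $\min_i\nu_i=m/\kappa$. So Theorem 2.9(a) applies, and (2.6) gives the displayed bound.

The function $\lambda(L)$ decreases as $b$ increases. Lemmas 2.1(d) and 2.8 therefore give
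$$\sqrt{2\log(2m)}-\sqrt{2\log(2\kappa)}\ \le\ \min_i\Lambda_i(L_i)\ \le\ \sqrt{2\log(m/\kappa)} .$$
As $m\to\infty$, the left side is asymptotic to $\sqrt{2\log m}-\sqrt{2\log\kappa}$. Now apply Theorem 2.9(b). ∎

If in addition $m\ge\max\{\kappa^{1+r},n^r\}$ for a fixed $r>0$, then $\mathcal A$ is bounded by a constant depending only on $r$.

### 2.4 A practical algorithm

With noise, $\hat S$ can contain up to $2m$ points. One of the remedies suggested in [7] is to keep the points with the most votes. That rule can discard an archetype whose votes are split among many near-copies. We let each linear function vote for *all* its near-maximizers, and then cover the voters greedily. The greedy rule is classical [12], and a similar covering step is used for regret-minimizing sets in [1].

> **Algorithm 2** (approval voting with tolerance $\sigma$)
> 1. Draw $\mathcal G$ as in Algorithm 1. Say that $g\in\mathcal G$ *approves* $x_j$ if $g^Tx_j\ge\max_lg^Tx_l-\sigma$.
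> 2. Select the row approved by the most remaining functions, and remove those functions.
> 3. Repeat step 2 until no function remains, and return the set $S$ of selected rows.

**Corollary 2.11.** *In the setting of Theorem 2.4, let $\sigma\ge\epsilon\max_i\theta_i$. With probability at least $1-\delta$,*
$$|S|\le k+\lceil k\log(2m/k)\rceil\qquad\text{and}\qquad\rho(S)\le2\epsilon+2\sigma/\min_i\mu_i .$$

*Proof.* The residual bound follows from Lemma 2.3. If $g\in\mathcal G\cap N_i$, then (C2) gives
$$g^T(x_j-x_i)\le g^T(z_j-z_i)\le\sigma$$
for all $j$, so $g$ approves $x_i$. Each step therefore removes at least a $1/k$ fraction of the remaining functions. After $\lceil k\log(2m/k)\rceil$ steps at most $k$ functions remain, and at most $k$ further steps remove them. ∎

If $\kappa\le k\operatorname{polylog}k$, we may take $m=k\operatorname{polylog}k$. Algorithm 2 then returns $O(k\log\log k)$ points.

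## 3 Examples

The first two examples show that both sides of (1.2) are attained. The third shows that $\kappa$ does not determine even the order of $\mathcal A$.

### 3.1 Polytopes of low dimension

In the regime of Theorem 2.9(b), suppose $\dim P=o(\log(m/\kappa))$. By Lemma 2.1(d), $b_i^2=o(L_i)$, so Lemma 2.8 gives $\Lambda_i(L_i)\sim\sqrt{2L_i}$. Hence
$$\mathcal A\sim\sqrt{\frac{\log n}{\log(m/\kappa)}}.$$

### 3.2 The regular simplex

Let $H$ be the $k\times k$ identity, so $\kappa=k/2$. Let $k\to\infty$, with $m=\lceil k^r\rceil$ for a fixed $r>1$ and $\log n/\log k\to\infty$. Theorem 2.9(b) applies.

Fix $\eta\in(0,1)$, and put $t=(1-\eta)\sqrt{2\log k}$ and $s=\sqrt{2\log(2m)}-t$. A vector lies in $N_1+sh_1$ exactly when its first coordinate exceeds all the others by at least $s$. For large $k$, therefore,
$$\gamma(N_1+sh_1)\le1-\Phi(s+t)+\Phi(t)^{k-1}\le\frac1{4m}+e^{-k^\eta}\le\frac1{2m}.$$
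So $\Lambda_1(L_1)\le s$. Letting $\eta\to0$ and using the upper bound in (1.2), we obtain
$$\mathcal A\sim\frac{\sqrt{\log n}}{\sqrt{\log m}-\sqrt{\log k}}.$$
In this regime the regular simplex is asymptotically the *most* sensitive polytope with its value of $\kappa$.

### 3.3 A corner and a flat triangle

Let $P_1$ be the convex hull of the origin and the coordinate vectors of $\mathbf R^d$. The normal cone at the origin is an orthant, so it has $\omega=2^{-d}$ and $b^2=2d/\pi$. Every other vertex has solid angle $(1-2^{-d})/d$.

Let $P_2$ be a triangle whose smallest solid angle is $2^{-d}$. All its vertices have $b_i^2\le2$.

Both polytopes have $\kappa=2^{d-1}$. Take $m=\kappa d^2$ and $n=(d+1)^2$. For large $d$, Theorem 2.9(a) applies to both and gives
$$\mathcal A(P_1,m,n)\asymp\frac d{\log d},\qquad\mathcal A(P_2,m,n)\asymp1 .$$
The triangle is exponentially close to degenerate, yet it is the less sensitive of the two.

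## 4 Conclusion and discussion

The Gaussian measures of the normal cones determine how many linear functions archetype pursuit needs. Together with the lengths of the centroids, they also determine how much it amplifies noise. A small solid angle is expensive in the first respect but costs at most a logarithmic factor in the second.

Our results have three limitations.

1. For $m$ between the noiseless requirement and the threshold of Theorem 2.9(a), we do not show that our upper and lower bounds match.
2. The lower bound uses small noise and additional coordinates. In a fixed low ambient dimension the amplification can be smaller.
3. Theorem 2.4(a) shows that $k$ of the points found suffice, but our efficient selection rule may return a logarithmic factor more, and it needs a bound on the noise level.

## Supplementary material

We use two standard facts. The first is the translation formula
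$$\gamma(A+v)=e^{-\|v\|^2/2}\int_Ae^{-v^Tg}\,d\gamma(g).\tag{S.1}$$
The second is Prékopa's theorem [15]: if $F(x,y)$ is log-concave, then so is $x\mapsto\int F(x,y)\,dy$.

**Proof of Lemma 2.1.** (a) The lower bound follows from (S.1) and Jensen's inequality for $\gamma(\cdot\mid N)$. By Prékopa's theorem, $v\mapsto\log\gamma(N+v)$ is concave. By (S.1), its gradient at $0$ is $-c$. This gives the upper bound.

(b) By (S.1) and (a) with $v=-tu$,
$$\int_Ne^{tu^T(g-c)}\,d\gamma\le\omega e^{t^2/2}.$$
Now apply Markov's inequality.

(c) If $g\in N$ and $s>0$, then $N+sg\subset N$. So the lower bound in (a) forces $s\,c^Tg+s^2\|g\|^2/2\ge0$. Divide by $s$ and let $s\to0$.

(d) Taking $v=-c$ in (a) gives $\omega e^{b^2/2}\le1$. For the other bound, let $\bar g$ be the projection of $g$ onto the linear space parallel to $P$. The event $g\in N$ depends only on the direction of $\bar g$, so it is independent of $\|\bar g\|$ and of $g-\bar g$. Hence $c=\mathbf E[\bar g\mid g\in N]$ and $b^2\le\mathbf E\|\bar g\|^2=\dim P$. ∎

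**Proof of Lemma 2.2.** For $j\ne i$ put
$$a_j=\frac{h_i-h_j}{c^T(h_i-h_j)}.$$
Then $N=\{g:a_j^Tg\ge0\text{ for all }j\neq i\}$. Under $\gamma(\cdot\mid N)$, each $a_j^Tg$ is non-negative and has mean $a_j^Tc=1$.

(a) Let $u\in N$ be a unit vector and let $s=1/(1+b)$. By Lemma 2.1(a), the subset $N+su$ of $N$ has measure at least $\omega/e$. On this subset $a_j^Tg\ge s\,a_j^Tu$. Taking the conditional mean gives $1\ge s\,a_j^Tu/e$. Thus $a_j^T\big(e(1+b)c-u\big)\ge0$ for every $j\neq i$.

(b) We adapt the packing proof of the dual Sudakov inequality [13, Section 3.3] to the Gaussian measure restricted to $N$. Define the seminorm $\|z\|_*=\max_j|a_j^Tz|$, and put $R=e\log(2k)$, which exceeds $e$.

The function $t\mapsto\gamma(a_j^Tg\ge t\mid N)$ is log-concave by Prékopa's theorem. It equals $1$ at $t=0$, and it is at most $1/e$ at $t=e$ by Markov's inequality. So it is at most $e^{-R/e}=1/(2k)$ at $t=R$. Consequently the set
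$$A=\{g:0\le a_j^Tg\le R\text{ for all }j\ne i\}$$
satisfies $\gamma(A)\ge\omega/2$.

Let $U$ be a set of unit vectors in $N$ whose pairwise distances in $\|\cdot\|_*$ exceed $\eta/b$, and put $s=Rb/\eta$. Any two points of $A$ are within distance $R$ in $\|\cdot\|_*$. So the sets $A+su$, for $u\in U$, are disjoint subsets of $N$. By the Cauchy–Schwarz inequality, (S.1) and Lemma 2.1(a),
$$\frac{\omega^2}4\le\int_Ae^{-su^Tg}d\gamma\int_Ae^{su^Tg}d\gamma=e^{s^2}\gamma(A+su)\,\gamma(A-su)\le\omega\,e^{s^2+sb}\,\gamma(A+su).$$
Summing over $u\in U$ gives $|U|\le4e^{s^2+sb}$. Since $b/s\le1/(e\log4)$,
$$s^2+sb\le10\,b^2\log^2(2k)/\eta^2 .$$

Now take $U$ maximal, and let $V=U+\eta c/b$. Its members lie in $N$ and have norm at most $1+\eta$. For a unit vector $u\in N$, maximality provides $u'\in U$ with $\|u-u'\|_*\le\eta/b$. Then $a_j^T(u'+\eta c/b-u)\ge0$ for all $j\ne i$, so $u'+\eta c/b$ dominates $u$. ∎

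**Proof of Lemma 2.8.** The number $\lambda=\lambda(L)$ is the positive solution of $b\lambda+\lambda^2/2=L$. If $\gamma(N+v)\le e^{-L}\omega$, then Lemma 2.1(a) gives $b\|v\|+\|v\|^2/2\ge L$. Hence $\Lambda(L)\ge\lambda$.

Let $u=c/b\in N$. By (S.1) and Lemma 2.1(c), the function
$$s\mapsto e^{s^2/2}\gamma(N+su)=\int_Ne^{-su^Tg}\,d\gamma$$
is non-increasing. Comparing $s=\sqrt{2L}$ with $s=0$ gives $\Lambda(L)\le\sqrt{2L}$. Comparing $s=\sqrt2\lambda$ with $s=\lambda$, and using Lemma 2.1(a), gives
$$\gamma(N+\sqrt2\lambda u)\le e^{-\lambda^2/2}\gamma(N+\lambda u)\le\omega e^{-\lambda^2/2-b\lambda}=e^{-L}\omega .$$
So $\Lambda(L)\le\sqrt2\lambda$. The order of magnitude follows from $\lambda=2L/(b+\sqrt{b^2+2L})$.

Monotonicity of $\Lambda$ is immediate from its definition. Finally, log-concavity gives $\gamma(N+tv)/\omega\le(\gamma(N+v)/\omega)^t$ for $t\ge1$. Applying this to a vector attaining $\Lambda(L)$ shows that $\Lambda(tL)\le t\Lambda(L)$. ∎

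## References

[1] P. K. Agarwal, N. Kumar, S. Sintos and S. Suri. Efficient algorithms for $k$-regret minimizing sets. *Symposium on Experimental Algorithms*, 2017.

[2] S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012. arXiv:1111.0952.

[3] G. Barbarino and N. Gillis. On the robustness of the successive projection algorithm. arXiv:2411.16195, 2024.

[4] C. Bhattacharyya, R. Kannan and A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

[5] J. W. Boardman. Geometric mixture analysis of imaging spectrometry data. *IGARSS*, 1994.

[6] A. Cutler and L. Breiman. Archetypal analysis. *Technometrics* 36, 1994.

[7] A. Damle and Y. Sun. A geometric approach to archetypal analysis and non-negative matrix factorization. arXiv:1405.4275, 2014.

[8] W. Ding, P. Ishwar and V. Saligrama. Necessary and sufficient conditions and a provably efficient algorithm for separable topic discovery. arXiv:1508.05565, 2015.

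[9] N. Gillis and S. A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. arXiv:1208.1237, 2012.

[10] R. Graham and A. M. Oberman. Approximate convex hulls: sketching the convex hull using curvature. arXiv:1703.01350, 2017.

[11] R. Han, B. Osting, D. Wang and Y. Xu. Probabilistic methods for approximate archetypal analysis. arXiv:2108.05767, 2021.

[12] D. S. Johnson. Approximation algorithms for combinatorial problems. *J. Comput. System Sci.* 9, 1974.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] D. D. Lee and H. S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature* 401, 1999.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
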